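# The stabilizing constant gains of bilinear systems with bounded self-adjoint control operator: a Wiener criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible sets of gains $\lambda>0$ for which the control $v=-\lambda$ exponentially stabilizes $\dot z=Az+vBz$, when $A$ generates a contraction semigroup on a Hilbert space and $B$ is bounded and self-adjoint. These sets are the half-line $(0,\infty)$ and the open sets that satisfy a capacity condition of Wiener type at infinity. All of them occur for the scalar transport equation, provided that $B$ may be nonlocal. For finite-dimensional systems of this class, and for the Dirichlet string with a smooth damping coefficient of arbitrary sign, the possible sets are exactly the half-line and the finite unions of bounded open intervals.

## I. Introduction

Consider the bilinear system
$$\frac{dz(t)}{dt}=Az(t)+v(t)Bz(t),\qquad z(0)=z_0, \tag{1}$$
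on a real Hilbert space $H$. The operator $A$ generates a $C_0$-semigroup of contractions $S_0(t)$, the operator $B$ is linear and bounded, and $v$ is a scalar control. Under the constant control $v=-\lambda$, the state follows the semigroup $S_\lambda(t)$ generated by $A-\lambda B$. We study the *gain set*
$$\Lambda(A,B)=\{\lambda>0:\ \|S_\lambda(t)\|\le Me^{-\sigma t}\ \text{for some } M,\sigma>0\text{ and all }t\ge0\}.$$

Ouzahra [15] proved that the estimate
$$\int_0^T\langle BS_0(t)y,S_0(t)y\rangle\,dt\ge\delta\|y\|^2,\qquad\forall y\in H, \tag{2}$$
with $T,\delta>0$, makes all sufficiently small gains stabilizing. His theorem needs no sign condition on $B$, and it also covers Lipschitz nonlinear operators. Small gains with a skew-adjoint drift were treated earlier in [13].

For $B=B^*\ge0$, stability is tied to observability [10, 15]. In this case Chorfi and Ouzahra [5] have recently shown that the gain set is either empty or $(0,\infty)$, even for a class of unbounded operators. They also give a non-self-adjoint example with gain set $(0,\infty)\setminus\{1\}$.

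When $B$ has no sign, the model problem is the string with indefinite damping. Conditions for stability at small gain are given in [4, 9], instability at large gain is proved in [8, 14], and critical values for particular dampings are computed in [1].

These results leave a basic question open: **which subsets of $(0,\infty)$ are gain sets?** For instance, can stability be lost and recovered as the gain increases, and can this go on at arbitrarily large gains? To our knowledge the question has not been considered. We answer it for bounded self-adjoint $B$.

* In general, the gain sets are $(0,\infty)$ and the open sets for which the Wiener series (3) below converges (Corollary 7).
* In finite dimension, they are $(0,\infty)$ and the finite unions of bounded open intervals (Theorem 9).
* The Dirichlet string with smooth damping produces exactly the same sets as the finite-dimensional systems (Theorem 11).

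The necessity of (3) comes from Vesentini's theorem on the spectral radius, combined with the classical analysis of exceptional sets for subharmonic functions in a half-plane, due to Ahlfors and Heins [2] and Lelong-Ferrand [12]. The main work is to construct systems with a prescribed gain set.

The second section shows that the Wiener condition is sufficient, and the third that it is necessary. Finite-dimensional systems are treated in the fourth section. The fifth contains the applications to the transport and wave equations.

## II. Sufficient conditions for a set to be a gain set

We write $\operatorname{cap}E$ for the logarithmic capacity of $E$, which is the supremum of the capacities of its compact subsets. An interval of length $h$ has capacity $h/4$.

**Definition 1.** Let $U\subset(0,\infty)$ be open. For $k\ge0$ put
$$E_k=[1,2]\cap2^{-k}U,\qquad \gamma_k=\frac1{\log(1/\operatorname{cap}E_k)},$$
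with $\gamma_k=0$ if $E_k=\emptyset$. We call $U$ *thin* if
$$\sum_{k\ge0}\gamma_k<\infty. \tag{3}$$

**Theorem 2.** *Let $Az=-z'$, either on $H=L^2(\mathbb R)$ with domain $H^1(\mathbb R)$, or on $H=L^2(0,\infty)$ with domain $\{z\in H^1(0,\infty):z(0)=0\}$. For every thin open set $U\subset(0,\infty)$ there is $B=B^*$ with $\|B\|\le1$ and $\Lambda(A,B)=U$.*

We use Frostman's theorem [16, Chapters 3 and 4]: the equilibrium measure $\nu_K$ of a compact set $K$ of positive capacity satisfies
$$\int\log|\zeta-\xi|\,d\nu_K(\xi)\ge\log\operatorname{cap}K,\qquad\forall\zeta\in\mathbb C. \tag{4}$$
Equality holds everywhere on $K$ when $K$ is a finite union of nondegenerate intervals.

The first lemma provides a two-channel *coupler*. It transmits a signal without loss at one gain $s$ and blocks it at another gain $\xi$. Set
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

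**Lemma 3.** *Let $0<s\le\xi/2$. There are $\alpha>0$ and $0<\ell\le\pi/\xi$ such that the upper left entry $f(\lambda)$ of $\exp(\alpha J-\lambda\ell\Sigma)$ satisfies $|f(s)|=1$ and*
$$\log|f(\lambda)|\le-\frac{(\lambda^2-s^2)^2}{2\xi^4},\qquad 0<\lambda\le\xi, \tag{5}$$
$$\log|f(\lambda)|\le\frac{\pi\lambda}{\xi},\qquad\lambda>0, \tag{6}$$
$$\log|f(\lambda)|\le2\pi+\log\frac{|\lambda-\xi|}{\xi},\qquad0<\lambda\le2\xi. \tag{7}$$

**Proof.** Take $\ell^2=3\pi^2/(4(\xi^2-s^2))$ and $\alpha^2=\pi^2+\ell^2s^2$. Since $(\alpha J-\lambda\ell\Sigma)^2=-(\alpha^2-\lambda^2\ell^2)I$, we have
$$f(\lambda)=\cos\Big(\pi\sqrt{1-\tfrac34w}\Big),\qquad w=\frac{\lambda^2-s^2}{\xi^2-s^2}.$$
Thus $f(s)=-1$ and $f(\xi)=0$.

For $0<\lambda\le\xi$ we have $-1/3\le w\le1$. The number $h=\pi\sqrt{1-3w/4}-\pi$ then satisfies $|w|\le|h|\le\pi/2$. Hence $|f|=\cos h\le e^{-w^2/2}$, which gives (5).

For complex $\lambda$, the Hermitian part of $\alpha J-\lambda\ell\Sigma$ has norm $\ell|\operatorname{Re}\lambda|$. Therefore $|f(\lambda)|\le e^{\pi|\operatorname{Re}\lambda|/\xi}$. This gives (6), and the Schwarz lemma on the disc $|\lambda-\xi|\le\xi$ gives (7). ∎

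The second lemma tells us where to place the blocked gains.

**Lemma 4.** *Let $E$ be a nonempty relatively open subset of $[1,2]$. There is a sequence $(\xi_j)_{j\ge1}$ in $[1,2]$ with the following property. For each $x\in E$ there is $C_x$ such that*
$$\sum_{j=p+1}^{p+n}\log|x-\xi_j|\le C_x+\frac n2\log\operatorname{cap}E,\qquad\forall p\ge0,\ n\ge1. \tag{8}$$

**Proof.** Choose sets $K_n\subset E$, each a finite union of nondegenerate compact intervals, such that every compact subset of $E$ lies in $K_n$ for large $n$. Let $\nu$ be a weak limit point of the measures $\nu_{K_n}$.

For a nondegenerate compact interval $I\subset E$, the function
$$L_I(\xi)=\frac1{|I|}\int_I\log|y-\xi|\,dy$$
is continuous. The equality case of (4) therefore gives $\int L_I\,d\nu\le\log\operatorname{cap}E$.

If $x\in I$, then $L_I(\xi)\ge\log|x-\xi|-3$, as one checks separately for $|x-\xi|\ge2|I|$ and $|x-\xi|<2|I|$. Let $I$ shrink to $x$. We obtain
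$$\int\log|x-\xi|\,d\nu(\xi)\le\log\operatorname{cap}E<0,\qquad\forall x\in E,$$
trivially if the integral is $-\infty$, and by Fatou's lemma otherwise.

Let $\chi:[0,1]\to[1,2]$ be a nondecreasing function that carries Lebesgue measure to $\nu$, and put $\xi_j=\chi(j\sqrt2\bmod1)$. Given $x\in E$, choose $R$ so large that $\varphi=\max(\log|x-\cdot|,-R)$ satisfies $\int\varphi\,d\nu<\frac12\log\operatorname{cap}E$. The function $\varphi\circ\chi$ is Riemann integrable. By Weyl's equidistribution theorem, the average of $n$ consecutive terms $\varphi(\xi_j)$ tends to $\int\varphi\,d\nu$, uniformly in the starting index. This proves (8). ∎

**Proof of Theorem 2.**

*Step 1: lines of couplers.* Put $m_k=\lfloor2^k\gamma_k\rfloor+1$. By (3) there is $k_0\ge1$ such that
$$\sum_{k\ge k_0}m_k2^{-k}\le\frac1{8\pi}. \tag{9}$$
Let $(\xi_{k,j})_j$ be $2^k$ times the sequence given by Lemma 4 for $E_k$. If $E_k$ is empty, take $\xi_{k,j}=2^k$.

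Fix $s\in(0,\infty)\setminus U$. Let $\kappa=\kappa(s)$ be the least integer $\ge k_0$ with $2^\kappa\ge2s$, and let $N\ge\kappa$ be an integer. For $1\le n\le N$, assign to the cell $[n-1,n]$ the couplers of Lemma 3 with parameters
$$(s,\xi_{k,j}),\qquad\kappa\le k\le N,\quad(n-1)m_k<j\le nm_k.$$
We call $k$ the level of such a coupler. Each coupler occupies a subinterval of the cell of length $\ell$. By (9), these subintervals can be taken disjoint.

Number all the couplers from $1$ to $d$. We define a differential system for $y=(y_0,\dots,y_d)$ on $[0,N]$ as follows.

* On the $i$-th coupler, $(y_0,y_i)'=(\frac\alpha\ell J-\lambda\Sigma)(y_0,y_i)$.
* Outside the $i$-th coupler, $y_i'=-\lambda y_i$.
* Outside all couplers, $y_0'=0$.

This system has the form
$$y'=(K(x)-\lambda Q(x))y,\qquad K^T=-K,\quad Q^T=Q,\quad\|Q\|\le1. \tag{10}$$
Let $Y(x,x')$ be its propagator, and put $Y_n=Y(n,n-1)$. Then $\|Y_n\|\le e^\lambda$.

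Each $y_i$ interacts with $y_0$ only once. Hence $F_n=\langle Y_ne_0,e_0\rangle$ is the product of the numbers $f(\lambda)$ over the couplers of the $n$-th cell, and
$$\langle Y(q,p)e_0,e_0\rangle=F_{p+1}\cdots F_q$$
for integers $p<q$. In particular,
$$|Y(N,0)e_0|\ge1\qquad\text{when }\lambda=s. \tag{11}$$

*Step 2: decay in the main channel.* Fix $\lambda\in U$. From now on, constants may depend on $\lambda$ but not on $(s,N)$. We claim that
$$|F_{p+1}\cdots F_q|\le C_0e^{-\sigma_0(q-p)},\qquad0\le p<q\le N, \tag{12}$$
for some $C_0\ge1$ and $0<\sigma_0\le\lambda$.

Suppose first that $\lambda\le2^\kappa$. By (5), all factors have modulus at most $1$. Each cell contains a coupler with $\xi\le2^{\kappa+1}\le\max(2^{k_0+1},8s)$. Since $U$ is open,
$$\inf_{s\in(0,\infty)\setminus U}\frac{|\lambda^2-s^2|}{\max(2^{k_0+1},8s)^2}>0.$$
So (5) gives (12).

Suppose next that $\lambda>2^\kappa$, and put $k=\lfloor\log_2\lambda\rfloor\ge\kappa$. If $N<k$, then $q-p<k$ and the bound $|F_n|\le e^\lambda$ suffices. If $N\ge k$, apply (7) and (8) at level $k$, and (6) at the other levels. With (9), this gives
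$$\log|F_{p+1}\cdots F_q|\le C+(q-p)\Big(2\pi\,2^k\sum_{l\ge k_0}m_l2^{-l}-\frac{m_k}{2\gamma_k}\Big)\le C-2^{k-2}(q-p).$$
This proves (12).

*Step 3: decay of the propagator.* Let $V_n$ be the span of the vectors $e_i$ attached to the couplers of the $n$-th cell. The matrix $Y_n$ preserves $\mathbb Re_0\oplus V_n$ and equals $e^{-\lambda}I$ on every other $V_m$.

Split $\mathbb R^{d+1}$ into $\mathbb Re_0$, the spaces $V_{p+1},\dots,V_q$, and their orthogonal complement. The block of $Y(q,p)$ from $V_i$ to $V_j$ vanishes if $j<i$. If $i<j$, it equals
$$e^{-\lambda(q-j)}\,(Y_j:\mathbb Re_0\to V_j)\,F_{j-1}\cdots F_{i+1}\,(Y_i:V_i\to\mathbb Re_0)\,e^{-\lambda(i-1-p)}.$$
Every other nonzero block likewise contains at most two blocks of the matrices $Y_n$, at most one run of consecutive $F_n$, and a factor $e^{-\lambda}$ for each remaining cell. By (12),
$$\|Y(q,p)\|\le(q-p+2)\,C_0e^{4\lambda}e^{-\sigma_0(q-p)}.$$

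We now remove $K$. Let $O(x)$ be the orthogonal matrix solving $O'=KO$, $O(0)=I$. Put $P=O^TQO$ on $[0,N]$ and $P=I$ on $(N,3N]$. The matrix $P(x)$ is symmetric, has norm at most $1$, and does not depend on $\lambda$.

The propagator $W$ of $y'=-\lambda Py$ equals $O(x)^TY(x,x')O(x')$ on $[0,N]$. Hence there are $C,\sigma>0$ such that
$$\|W(x,x')\|\le Ce^{-\sigma(x-x')},\qquad0\le x'\le x\le3N. \tag{13}$$
We also have
$$\|W(3N,0)\|\le e^{\lambda N}e^{-2\lambda N}\le e^{-\lambda}. \tag{14}$$

*Step 4: the operator $B$.* Let $D$ be a countable dense subset of the nonempty set $(0,\infty)\setminus U$. Enumerate the pairs $(s,N)$ with $s\in D$ and $N\ge\kappa(s)$. Cut $[0,\infty)$ into consecutive blocks, one for each pair, of length $3N(d+1)$.

On a block with left endpoint $c$, identify $z$ with the vector function
$$Z(x)=\big(z(c+3Ni+x)\big)_{0\le i\le d},\qquad0\le x\le3N,$$
and let $B$ act as multiplication by $P(x)$. When $H=L^2(\mathbb R)$, let $B$ be the identity on $(-\infty,0)$. Then $B=B^*$ and $\|B\|\le1$.

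On each block, system (1) with $v=-\lambda$ reads $Z_t+Z_x=-\lambda PZ$. Thus
$$Z(x,t)=\begin{cases}W(x,x-t)Z(x-t,0),&t\le x,\\ W(x,0)Z(0,t-x),&t\ge x.\end{cases} \tag{15}$$

Let $\lambda\in U$ and $z_0\in\mathcal D(A)$. By (13)–(15), for every $T>0$,
$$\int_0^T|Z(3N,t)|^2dt\le C^2\|Z(\cdot,0)\|^2+e^{-2\lambda}\int_0^T|Z(0,t)|^2dt.$$
Sum this over the first $n$ blocks. The components of the vectors $Z(0,t)$ all occur among those of the vectors $Z(3N,t)$, with the single exception of $z(0,t)$. Since $\int_0^\infty|z(0,t)|^2dt\le\|z_0\|^2$, letting $n,T\to\infty$ gives
$$\sum_{\rm blocks}\int_0^\infty|Z(0,t)|^2dt\le\frac{1+C^2}{1-e^{-2\lambda}}\|z_0\|^2.$$
On each block, (13) and (15) also give
$$\int_0^\infty\|Z(\cdot,t)\|^2dt\le\frac{C^2}{2\sigma}\Big(\|Z(\cdot,0)\|^2+\int_0^\infty|Z(0,t)|^2dt\Big).$$
The negative half-line, if present, contributes at most $\|z_0\|^2/(2\lambda)$. Hence $\int_0^\infty\|S_\lambda(t)z_0\|^2dt\le C'\|z_0\|^2$, and this extends to all $z_0\in H$ by density. Datko's theorem [7] yields $\lambda\in\Lambda(A,B)$.

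Finally, let $\lambda=s\in D$. In the block $(s,N)$ take $Z(x,0)=W(x,0)e_0$ for $0<x<1$, and let $z_0$ vanish elsewhere. Then $\|z_0\|\le e^s$. By (11) and (15), $|Z(x,N-1)|\ge e^{-s}$ for $N-1<x<N$. So $\|S_s(N-1)\|\ge e^{-2s}$ for all large $N$, and $s\notin\Lambda(A,B)$.

The gain set is open, because $\|S_\lambda(t)\|$ is continuous in $\lambda$. It therefore misses all of $(0,\infty)\setminus U$. ∎

**Remark 5.**

1. On $L^2(\mathbb R)$ the operator $A$ is skew-adjoint, so the uncontrolled system is conservative.
2. Every bounded open set is thin. Thus nothing but openness restricts a gain set on a bounded range of gains.

## III. Necessary conditions for a set to be a gain set

**Theorem 6.** *Let $A$ generate a contraction semigroup, and let $B$ be bounded and self-adjoint. Then $\Lambda(A,B)$ is open, and it is either $(0,\infty)$ or thin.*

**Proof.** Complexify $H$. For $\lambda\in\mathbb C$, let $\omega(\lambda)$ be the growth bound of $S_\lambda$, that is, the logarithm of the spectral radius of $S_\lambda(1)$.

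The Dyson–Phillips series shows that $\lambda\mapsto S_\lambda(1)$ is entire. By Vesentini's theorem [16, Section 6.4], the logarithm of the spectral radius of a holomorphic family is subharmonic, the constant $-\infty$ being allowed. In particular $U=\Lambda(A,B)=\{\lambda>0:\omega(\lambda)<0\}$ is open. Since $B=B^*$, the energy estimate gives $\omega(\lambda)\le\|B\|\,|\operatorname{Re}\lambda|$. Put
$$c=\sup_{\operatorname{Re}\lambda>0}\frac{\omega(\lambda)}{\operatorname{Re}\lambda}\le\|B\|.$$

*Case 1: $c\le0$.* By the maximum principle, either $\omega<0$ throughout the right half-plane or $\omega\equiv0$ there. So $U$ is $(0,\infty)$ or empty.

*Case 2: $c>0$.* The function $u=c\operatorname{Re}\lambda-\omega$ is nonnegative and superharmonic in the right half-plane. It satisfies $\inf u/\operatorname{Re}\lambda=0$, and $u(x)>cx$ for $x\in U$.

By the Riesz and Herglotz representations [3], $u$ is the sum of a Green potential, a Poisson integral and a nonnegative multiple of $\operatorname{Re}\lambda$. The last term vanishes because $\inf u/\operatorname{Re}\lambda=0$. Thus, for $x>0$,
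$$u(x)=\int_{\operatorname{Re}\zeta>0}\log\Big|\frac{x+\bar\zeta}{x-\zeta}\Big|\,d\tau(\zeta)+\int_{\mathbb R}\frac{x\,d\nu(y)}{x^2+y^2},$$
where the positive measures $\tau$ and $\nu$ satisfy
$$\int\frac{\operatorname{Re}\zeta}{1+|\zeta|^2}\,d\tau(\zeta)+\int\frac{d\nu(y)}{1+y^2}<\infty. \tag{16}$$

Let $D_k$ be the open disc with centre $3\cdot2^{k-1}$ and radius $2^k$, and let $x\in[2^k,2^{k+1}]$. If $\zeta\notin D_k$, then $|x-\zeta|\ge x/4$, and so
$$\log\Big|\frac{x+\bar\zeta}{x-\zeta}\Big|\le\frac{2x\operatorname{Re}\zeta}{|x-\zeta|^2}\le\frac{82\,x\operatorname{Re}\zeta}{x^2+|\zeta|^2}.$$
By (16) and dominated convergence, these points and the Poisson integral contribute $o(x)$ to $u(x)$ as $x\to\infty$. Hence, for all large $k$,
$$c\,2^{k-1}\le\int_{D_k}\log\frac{2^{k+3}}{|x-\zeta|}\,d\tau(\zeta),\qquad\forall x\in2^kE_k.$$

Suppose that $E_k\ne\emptyset$. Integrate this inequality against the equilibrium measure of a compact set $K\subset2^kE_k$, use (4), and let $\operatorname{cap}K$ increase to $2^k\operatorname{cap}E_k$. Since $1/\gamma_k\ge\log4$, we get
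$$c\,2^{k-1}\le\tau(D_k)\Big(\log8+\frac1{\gamma_k}\Big)\le\frac{5\,\tau(D_k)}{2\gamma_k}.$$
So $\gamma_k\le5c^{-1}2^{-k}\tau(D_k)$ for all large $k$. No point lies in more than three of the discs, and $\operatorname{Re}\zeta/(1+|\zeta|^2)$ is comparable to $2^{-k}$ on $D_k$. Therefore (16) implies (3). ∎

The choice $B=I$ gives the gain set $(0,\infty)$. Theorems 2 and 6 thus yield the classification.

**Corollary 7.** *For $U\subset(0,\infty)$, the following are equivalent:*

1. *$U=\Lambda(A,B)$ for some generator $A$ of a contraction semigroup and some bounded $B=B^*$;*
2. *the same holds with $A$ skew-adjoint;*
3. *$U=(0,\infty)$, or $U$ is open and satisfies (3).*

**Remark 8.**

1. We have $\gamma_k\ge\operatorname{cap}E_k\ge|E_k|/4$ (see [16, Section 5.3]). So, under the assumptions of Theorem 6, if the stabilizing gains in $[1,\infty)$ have infinite measure for $d\lambda/\lambda$, then every positive gain is stabilizing. This is a form of the gain independence of [5] that needs no sign condition on $B$.

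2. Self-adjointness cannot be replaced by $\langle Bz,z\rangle\ge0$. In that class *every* open set $U\subset(0,\infty)$ is a gain set, as direct sums of the example of [5, Proposition 3.8] show. For $U\ne(0,\infty)$, take $D$ as in Step 4 above and put
$$A=\bigoplus_{s\in D}sJ,\qquad B=\bigoplus_{s\in D}\big(J+\operatorname{diag}(1,0)\big).$$
The block $(s-\lambda)J-\lambda\operatorname{diag}(1,0)$ is singular at $\lambda=s$. For fixed $\lambda\in U$ and small $\varepsilon>0$, the function $|y|^2-\varepsilon y_1y_2/(s-\lambda)$ is a strict Lyapunov function for this block, uniformly in $s\in D$.

## IV. Finite-dimensional systems

Let $\mathcal F$ be the family consisting of $(0,\infty)$ and all finite unions of bounded open subintervals of $(0,\infty)$, the empty union included.

**Theorem 9.** *If $\dim H<\infty$, $A$ is dissipative and $B$ is symmetric, then $\Lambda(A,B)\in\mathcal F$. Conversely, every member of $\mathcal F$ is the gain set of a pair of real matrices with $A^T=-A$ and $B^T=B$.*

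**Proof.** By the Routh–Hurwitz criterion, $\Lambda(A,B)$ is a finite union of open intervals. If one of them is unbounded, the set is not thin, and Theorem 6 shows that it is $(0,\infty)$.

For the converse, the half-line and the empty set are given by $A=0$ with $B=I$ and $B=0$. Let $U\in\mathcal F$ be bounded and nonempty, and put $R=\sup U$. For the pair $(\sqrt3RJ,\ I+2\Sigma)$, the closed-loop eigenvalues are $-\lambda\pm\sqrt{4\lambda^2-3R^2}$, so the gain set is $(0,R)$.

The gain set of a finite direct sum is the intersection of the gain sets. It remains to find, for $0\le s_1\le s_2<R$ with $s_2>0$, a pair whose gain set meets $(0,R)$ exactly in $(0,R)\setminus[s_1,s_2]$. Put
$$p(\lambda)=\sqrt{4R^2-\lambda^2},\qquad\varepsilon=\frac{p(s_1)-p(s_2)}{s_1+s_2}\in[0,1),\qquad\nu=p(s_1)-\varepsilon s_1=p(s_2)+\varepsilon s_2.$$
With $g=\sqrt{1+\varepsilon^2}$, take
$$A=2RJ\oplus\nu J,\qquad B=\tfrac12I+B_0,\qquad B_0=\begin{pmatrix}0&1&0&0\\1&0&g&0\\0&g&0&0\\0&0&0&0\end{pmatrix}.$$

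The characteristic polynomial of $A-\lambda B_0$ is
$$(\mu^2+p\nu)^2-\Delta\mu^2,\qquad\Delta=\lambda^2g^2-(p-\nu)^2.$$
For $0<\lambda<R$ we have $\lambda g<p+\nu$, that is, $\Delta<4p\nu$. The largest real part of an eigenvalue of $A-\lambda B$ is then $\frac12\big(\sqrt{\max(\Delta,0)}-\lambda\big)$. It is negative exactly when $|p-\nu|>\varepsilon\lambda$.

The function $p-\varepsilon\lambda$ is strictly decreasing, so it exceeds $\nu$ exactly for $\lambda<s_1$. The function $p+\varepsilon\lambda$ is strictly concave, is at least $\nu$ at $0$, and equals $\nu$ at $s_2$. So it is below $\nu$ exactly for $\lambda>s_2$. ∎

## V. Applications

### i. Transport equation

**Example 10.** Consider the system $z_t=-z_x+v(t)Bz$ on $(0,\infty)$, with $z(0,t)=0$, which is also studied in [15]. As $B$ ranges over the bounded self-adjoint operators, its gain sets are exactly those of Corollary 7. For $0<\varepsilon_k\le1$, the set
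$$U=\bigcup_{k\ge1}\big(2^k,\,2^k(1+\varepsilon_k)\big)$$
is therefore a gain set if and only if $\sum_k1/\log(4/\varepsilon_k)<\infty$.

*Case 1: $\varepsilon_k=e^{-k^2}$.* The set $U$ occurs. The system loses and recovers stability infinitely often as the gain grows.

*Case 2: $\varepsilon_k=e^{-k}$.* The set $U$ has finite length, yet it does not occur. If all the gains in $U$ are stabilizing, then so is every positive gain.

### ii. Wave equation

Let $a\in C^\infty([0,\pi])$ be real, and consider
$$u_{tt}=u_{xx}+v(t)a(x)u_t,\qquad u(0,t)=u(\pi,t)=0. \tag{17}$$
This is system (1) on $H=H_0^1(0,\pi)\times L^2(0,\pi)$ with the energy norm. Here $A$ is skew-adjoint and $B=\operatorname{diag}(0,a)$. We denote the gain set by $\Lambda(a)$.

**Theorem 11.** *For every real $a\in C^\infty([0,\pi])$ we have $\Lambda(a)\in\mathcal F$. Conversely, every member of $\mathcal F$ equals $\Lambda(a)$ for some real-analytic $a$.*

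The eigenvalues $\mu$ of $A-\lambda B$ are those of the problem
$$y''=(\mu^2+\lambda\mu a)y,\qquad y(0)=y(\pi)=0. \tag{18}$$
We first collect some known facts about them.

**Lemma 12.**

*(a) A gain $\lambda>0$ is stabilizing if and only if the supremum of the real parts of the eigenvalues is negative.*

*(b) Let $\lambda$ and $a$ be complex, with $\|\lambda a\|_\infty\le1/4$. The spectrum consists of simple eigenvalues $\mu_n$, $n\in\mathbb Z\setminus\{0\}$, with $|\mu_n-in|\le1/4$. They depend holomorphically on $\lambda a$, and*
$$\partial_\lambda\mu_n\big|_{\lambda=0}=-\frac1\pi\int_0^\pi a\sin^2nx\,dx.$$

*(c) Suppose that $\int_0^\pi(y'^2+\mu^2y^2+\lambda_0\mu ay^2)\,dx<0$ for some $\lambda_0,\mu>0$ and some real $y\in H_0^1$. Then no gain $\lambda\ge\lambda_0$ is stabilizing.*

*(d) The solution of the equation in (18) with $y(0)=0$ and $y'(0)=\mu$ satisfies*
$$y(x)=\sinh\Big(\mu x+\frac\lambda2\int_0^xa\Big)+O(|\mu|^{-1})\qquad\text{as }|\mu|\to\infty,$$
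*uniformly in $x$, for bounded $\lambda\in\mathbb C$ and bounded $\operatorname{Re}\mu$.*

**Proof.** (a) By Renardy's theorem [17], the growth bound equals the spectral bound for every bounded perturbation of a skew-adjoint operator with compact resolvent whose number of eigenvalues in a unit disc, counted with multiplicity, is uniformly bounded. Here the eigenvalues of $A$ are $in$, $n\ne0$, and they are simple.

(b) This is analytic perturbation theory for these eigenvalues [11].

(c) We argue as in [8, 14]. Necessarily $\int ay^2<0$, so the inequality persists for $\lambda\ge\lambda_0$. The lowest Dirichlet eigenvalue of $-\partial_x^2+m^2+\lambda ma$ is positive at $m=0$ and negative at $m=\mu$. It vanishes at some $m>0$, which is then an eigenvalue of (18).

(d) This is the classical asymptotic formula; see [6]. The difference $w$ between $y$ and the hyperbolic sine satisfies $w''=(\mu^2+\lambda\mu a)w+O(1)$, with $w(0)=0$ and $w'(0)=O(1)$. Gronwall's inequality then bounds $|w'|^2+|\mu|^2|w|^2$. ∎

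Our construction makes the real part of one high eigenvalue change sign at prescribed gains. The next lemma provides the exact zeros. Fix an even integer $M\ge2$ and numbers $s_1,\dots,s_M\ge0$. For $r\ge0$ and $t=(t_0,\dots,t_{M-1})\in\mathbb R^M$, put
$$q_r(\lambda)=\prod_{j=1}^M(\lambda^2-r^2s_j^2),\qquad g_t(\lambda)=1-\sum_{m=0}^Mb_mI_{2m}(\lambda),$$
where
$$b_0=1+t_0,\qquad b_m=2(-1)^m+t_m\quad(0<m<M),\qquad b_M=3.$$
The $I_n$ are the modified Bessel functions. They satisfy
$$\cosh(\lambda\sin\phi)=I_0(\lambda)+2\sum_{m\ge1}(-1)^mI_{2m}(\lambda)\cos2m\phi. \tag{19}$$

**Lemma 13.** *There are $\delta,\eta,r_0>0$ with the following property. Let $\rho(\lambda,t)$ be continuous for $|\lambda|\le3$, $|t|\le\delta$, and satisfy $|\rho(\lambda,t)-g_t(\lambda)|\le\eta$ there. Suppose that it is holomorphic and even in $\lambda$, and real for real $\lambda$. Then for each $r\in(0,r_0]$ there is $t$ with $|t|\le\delta$ such that $\rho(\cdot,t)=q_rG$, where $G$ is holomorphic and $G<0$ on $[0,2]$.*

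**Proof.** For small $r$ we can divide by $q_r$. This gives $\rho=q_rG+\mathcal R$, where $\mathcal R$ is an even real polynomial of degree less than $2M$ and
$$G(\lambda)=\frac1{2\pi i}\oint_{|\zeta|=3}\frac{\rho(\zeta,t)\,d\zeta}{q_r(\zeta)(\zeta-\lambda)}.$$
Both $\mathcal R$ and $G|_{[0,2]}$ depend continuously on $r\ge0$ and on $\rho(\cdot,t)$ in the uniform norm.

Consider first $\rho=g_t$ and $r=0$. Formula (19) at $\phi=0$ gives
$$g_t=-\sum_{m<M}t_mI_{2m}-I_{2M}-2\,(I_{2M+2}-I_{2M+4}+\cdots).$$
The function $I_{2m}$ vanishes at $0$ to order exactly $2m$. Hence $t\mapsto\mathcal R$ is a linear isomorphism.

For $\lambda>0$ the numbers $I_n(\lambda)$ are positive and decrease with $n$. So at $t=0$ we have $G\le-I_{2M}(\lambda)/\lambda^{2M}<0$ on $[0,2]$. Choose $\delta$ so that $G<0$ on $[0,2]$ for all $|t|\le\delta$.

If $\eta$ and $r_0$ are small, this inequality persists for $(\rho,r)$, and the map $t\mapsto\mathcal R$ is uniformly close to the isomorphism above. By Brouwer's theorem it has a zero in the ball $|t|\le\delta$. ∎

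**Proof of Theorem 11.**

*Necessity.* If $a\ge0$, then $\Lambda(a)$ is empty or $(0,\infty)$ by [5, Theorem 3.2]. Otherwise Lemma 12(c), with $y$ supported in $\{a<0\}$, shows that $\Lambda(a)$ is bounded.

Let $\bar a$ be the mean of $a$. All eigenvalues lie in the strip $|\operatorname{Re}\mu|\le\lambda\|a\|_\infty$. By Lemma 12(d) and Rouché's theorem, there are eigenvalues of arbitrarily large modulus, and they satisfy
$$\operatorname{Re}\mu=-\lambda\bar a/2+O(|\mu|^{-1}),$$
uniformly for bounded $\lambda$. Thus $\Lambda(a)=\emptyset$ if $\bar a\le0$. Assume that $\bar a>0$. By compactness, it suffices to show that each $\lambda_0\ge0$ has a neighbourhood that meets $\Lambda(a)$ in finitely many intervals.

Let $\lambda_0>0$. Choose a large disc centred at $0$ with no eigenvalue on its boundary at $\lambda=\lambda_0$. For $\lambda$ near $\lambda_0$, the eigenvalues outside the disc have real part at most $-\lambda_0\bar a/4$. Those inside are the roots of a real monic polynomial whose coefficients are analytic in $\lambda$. By Lemma 12(a) and the Routh–Hurwitz criterion, stability is decided by the signs of finitely many analytic functions.

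Let $\lambda_0=0$. Lemma 12(b) and Cauchy's estimates give
$$\operatorname{Re}\mu_n=-\frac\lambda\pi\int_0^\pi a\sin^2nx\,dx+O(\lambda^2),$$
uniformly in $n$. For small $\lambda>0$ this is at most $-\lambda\bar a/4$, except for a fixed finite set of indices. Again stability is decided by the signs of finitely many functions analytic near $\lambda_0$. Hence $\Lambda(a)\in\mathcal F$.

*Sufficiency.* The coefficients $a=1$ and $a=0$ give the half-line and the empty set. Any other $U\in\mathcal F$ is a disjoint union $(s_1,s_2)\cup\dots\cup(s_{M-1},s_M)$, and then
$$rU=\{\lambda>0:q_r(\lambda)<0\}.$$
Since $\Lambda(ra)=r^{-1}\Lambda(a)$, it is enough to realize $rU$ for one $r>0$.

Let $\delta,\eta,r_0$ be given by Lemma 13. We look for $a$ in the form
$$a=\theta'+\varepsilon b,\qquad b=1+2\beta\cos2kx, \tag{20}$$
where $k$ is a positive integer and
$$\psi=Kx(\pi-x),\qquad\theta=\sin\psi,\qquad\beta=\sum_{m=0}^M(-1)^mb_m\cos2m\psi.$$
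The parameters are chosen in the order $K,r,k,\varepsilon,t$. All estimates are uniform for $|t|\le\delta$.

*Step 1: choice of $K$.* By van der Corput's lemma,
$$\int_0^xe^{i(m\psi(y)+jy)}\,dy=O(K^{-1/2}),$$
uniformly in $x\in[0,\pi]$, $j\in\mathbb R$ and $m\in\mathbb Z\setminus\{0\}$. Together with (19), this shows that for large $K$
$$\Big|1-\frac1\pi\int_0^\pi\beta\cosh(\lambda\theta)\,dx-g_t(\lambda)\Big|\le\frac\eta3,\qquad|\lambda|\le3, \tag{21}$$
and
$$\Big|\frac1\pi\int_0^\pi\beta\cos2jx\,dx\Big|\le\frac1{10},\qquad j\in\mathbb Z\setminus\{0\}. \tag{22}$$

Put $\Xi(x)=\int_0^x\theta$ and $y=e^{4\Xi}\sin x$. An integration by parts gives
$$\int_0^\pi(y'^2+4y^2+4\theta'y^2)\,dx=\int_0^\pi\big(\cos^2x+(4-16\theta^2)\sin^2x\big)e^{8\Xi}\,dx. \tag{23}$$
As $K\to\infty$, $\Xi$ tends to $0$ uniformly and $\theta^2$ tends weakly to $1/2$. So (23) tends to $-3\pi/2$. Fix $K$ such that (21) and (22) hold and (23) is negative.

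The norm $\|b\|_\infty$ is bounded independently of $k$. Lemma 12(c), with $\lambda_0=\mu=2$, therefore gives
$$\Lambda(a)\subset(0,2)\qquad\text{for all small }\varepsilon>0. \tag{24}$$

*Step 2: the modes $n\ne k$.* There is $r_1>0$, independent of $k$, such that Lemma 12(b) defines $\mu_n(\lambda,\varepsilon)$ for complex $|\lambda|\le r_1$ and $|\varepsilon|\le1$.

We use two symmetries. The reflection $x\mapsto\pi-x$ changes the sign of $\theta'$, so $\mu_n(-\lambda,0)=\mu_n(\lambda,0)$. Complex conjugation in (18) gives $\mu_n(-\lambda,\varepsilon)=-\overline{\mu_n(\lambda,\varepsilon)}$ for real $\lambda,\varepsilon$. Hence
$$\rho_n(\lambda,\varepsilon)=\frac{\mu_n(-\lambda,\varepsilon)-\mu_n(\lambda,\varepsilon)}{\lambda\varepsilon}$$
is holomorphic and even in $\lambda$, and for real arguments it is real and satisfies
$$\operatorname{Re}\mu_n=-\tfrac12\lambda\varepsilon\rho_n. \tag{25}$$

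The maximum principle gives $|\rho_n|\le1/(2r_1)$. For $n\ge1$ with $n\ne k$, Lemma 12(b) and (22) give
$$\rho_n(0,\varepsilon)=1+\frac1\pi\int_0^\pi\beta\,\big(2\cos2kx-\cos2(k-n)x-\cos2(k+n)x\big)\,dx\ge\frac35.$$
By Cauchy's estimates there is $r_2\in(0,\min(r_1,2))$, independent of $k$ and $n$, such that
$$\operatorname{Re}\mu_n\le-\frac{\lambda\varepsilon}4\qquad\text{for }0<\lambda\le r_2,\quad0<\varepsilon\le1,\quad|n|\ne k. \tag{26}$$
Here we used $\mu_{-n}=\overline{\mu_n}$. Fix $r\in(0,r_0]$ with $rU\subset(0,r_2)$.

*Step 3: the mode $k$.* Let $\varepsilon=0$ and $|\lambda|\le4$. Since $\theta(0)=\theta(\pi)=0$, Lemma 12(d) gives $y(\pi)=\sinh\pi\mu+O(1/k)$ on the disc $|\mu-ik|\le1/2$. For large $k$, this function of $\mu$ has exactly one zero in the disc. The zero is simple and equals $ik+O(1/k)$.

By Rouché's theorem, there is still exactly one simple zero for small complex $\varepsilon$. This extends $\mu_k$, its two symmetries, the function $\rho_k$ and formula (25) to $|\lambda|<4$ and small $\varepsilon$.

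Differentiate (18) in $\varepsilon$, multiply by $y$ and integrate. At $\varepsilon=0$ this gives
$$\partial_\varepsilon\mu_k=-\frac{\lambda\mu_k\int_0^\pi by^2\,dx}{\int_0^\pi(2\mu_k+\lambda\theta')y^2\,dx},\qquad 2y^2=\cosh(2ikx+\lambda\theta)-1+O(1/k).$$
We also have
$$2\cos(2kx)\cosh(2ikx+\lambda\theta)=\cosh(\lambda\theta)+\cosh(4ikx+\lambda\theta).$$
The Riemann–Lebesgue lemma now shows that, as $k\to\infty$,
$$\int_0^\pi2y^2\,dx\to-\pi,\qquad\int_0^\pi2by^2\,dx\to-\pi+\int_0^\pi\beta\cosh(\lambda\theta)\,dx.$$
It follows that
$$\rho_k(\lambda,0)\longrightarrow1-\frac1\pi\int_0^\pi\beta\cosh(\lambda\theta)\,dx,$$
uniformly for $|\lambda|\le3$. Fix $k$ so that the error is at most $\eta/3$.

Then fix $\varepsilon\in(0,1]$ so small that (24) holds and $|\rho_k(\lambda,\varepsilon)-\rho_k(\lambda,0)|\le\eta/3$ for $|\lambda|\le3$. By (21), we have $|\rho_k(\lambda,\varepsilon)-g_t(\lambda)|\le\eta$.

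*Step 4: choice of $t$.* The function $\rho_k$ depends continuously on $t$. Lemma 13 therefore provides $t$ such that $\rho_k(\cdot,\varepsilon)=q_rG$ with $G<0$ on $[0,2]$.

By (25), for $0<\lambda\le2$ we have $\operatorname{Re}\mu_k<0$ exactly when $q_r(\lambda)<0$, that is, when $\lambda\in rU$. With (24), this gives $\Lambda(a)\subset rU$. The reverse inclusion follows from (26) and Lemma 12(a). The coefficient (20) is real-analytic, and the proof is complete. ∎

**Remark 14.**

1. Some string has gain set $(0,1)\cup(2,3)$. So the stability of (17) cannot in general be described by a single critical gain.
2. Some string has gain set $(1,2)$. It is stabilized by a constant control, yet (2) fails for every $T$ and $\delta$, since (2) would make small gains stabilizing [15].

## VI. Conclusion

For a contraction semigroup and a bounded self-adjoint control operator, the stabilizing positive gains either fill the half-line or form an open set that is thin at infinity. There is no further restriction. Finite-dimensional systems and strings with smooth damping realize exactly those admissible sets that have finitely many components.

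Three related problems are not settled here: describing the positive and negative stabilizing gains of one system simultaneously, classifying the gain sets for a damping $a(x)$ in several space dimensions, and treating unbounded control operators without sign.
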